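# A lower bound on deterministic finite-time termination of broadcast consensus in switching directed topologies

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum–minimum stopping rule for consensus in switching topologies waits $n'$ steps, where $n'$ is a known upper bound on the number $n$ of nodes. With unique identifiers and long messages, $O(n)$ steps suffice however loose $n'$ is. This article shows that with short messages they do not.

We consider deterministic algorithms whose nodes have unique identifiers in $\{1,\dots,n^4\}$ and broadcast $b\ge\log n$ bits per step without learning their out-neighbors or out-degree. The directed topology is strongly connected at every step and otherwise arbitrary. Every consensus algorithm that is correct on all networks of at most $n'$ nodes needs
$$\Omega\Big(\frac{\log n}{b}\,\min\big\{n',\,(n/\log n)^{4/3}\big\}\Big)$$
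steps on some network of $n$ nodes. This holds for binary inputs, any tolerance below $1/4$, unlimited memory and non-simultaneous stopping. For $b=\Theta(\log n)$, waiting $n'$ steps is therefore optimal up to a constant factor when $n\le n'\le(n/\log n)^{4/3}$. Without a size bound, stopping takes $\Omega((n/\log n)^{4/3})$ steps.

**Keywords:** Distributed consensus · Switching topology · Finite-time termination · Lower bounds

## 1 Introduction

Agents that run a consensus iteration, such as push-sum [2], must eventually act on its result, so they need a local test for when to stop. On a fixed graph, Yadav and Salapaka [3] obtain such a test by flooding the largest and smallest state for as many steps as a bound on the diameter. Saraswat, Khatana, Patel and Salapaka [1] show that this test can fail under switching, even when every graph has small diameter. They repair it by flooding for $n'$ steps, where $n'$ bounds the number of nodes.

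The repaired rule uses short messages, but its running time is governed by $n'$. A network of $n$ nodes that was configured for many more must wait as if all of them were present. This raises a basic question: *can a different rule with short messages stop in about $n$ steps when $n'$ is loose or unavailable?*

With unique identifiers and unrestricted messages this is easy. Nodes forward everything they know, and a node stops once the number of identifiers it has seen is at most the number of elapsed steps. Kuhn, Lynch and Oshman [4] observed this, and gave an $O(n^2)$-step algorithm with logarithmic messages for undirected networks. For anonymous networks with a leader, Di Luna and Viglietta [5] terminate in $2n-1$ steps on digraphs, using long messages and out-degree feedback. Castronuovo, Dennunzio and Margara [6] compute a size bound in $O(n^3)$ steps with one-bit messages on undirected graphs.

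The known lower bounds do not answer the question. Nearly quadratic bounds hold for token-forwarding algorithms that disseminate $n$ tokens [7, 8], and for learning the set of inputs with one-bit messages [9]. Those tasks have long answers. Binary consensus has a one-bit answer that reaches every node in $n-1$ steps, and the only difficulty is knowing that it has arrived. Simultaneous decisions need $n-1$ steps [10], and the bounds of [11, 12] on the cost of an unknown diameter are smaller than $n$. We know of no earlier superlinear lower bound for stopping with unique identifiers and logarithmic messages.

In this article we answer the question in the negative for deterministic broadcast algorithms on directed topologies.

#### Statement of contribution

All results concern deterministic algorithms, worst-case strongly connected digraphs, identifiers of polynomial size, and nodes that do not learn their out-degrees.

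1. We prove the lower bound stated in the abstract (Theorem 1). It places no restriction on coding, memory or computation, and it covers average, maximum and binary consensus.
2. For $b=\Theta(\log n)$ and $n\le n'\le(n/\log n)^{4/3}$, the optimal stopping time for binary inputs is $\Theta(n')$ (Corollary 1). In this range the waiting time of [1] is unavoidable.
3. The nodes cannot cheaply find a size bound themselves. With $b=\Theta(\log n)$, certifying any bound smaller than the number of available identifiers takes $\Omega((n/\log n)^{4/3})$ steps (Corollary 2).

The proof builds a small network in which one node cannot rule out that a new outsider has been heard at every step. It adapts several known devices: edges that teach the receiver nothing [7], cut-and-paste arguments from communication complexity [11, 12], Newman's reduction of random seeds [13], repeated sampling from unsatisfied constraints [14], and the core-and-spread decomposition used for sunflowers [15].

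Section 2 fixes the model and Section 3 records two elementary bounds. Section 4 proves the main theorem, Section 5 gives its consequences and scope, and Section 6 concludes.

## 2 Definitions

We write $[m]=\{1,\dots,m\}$, and $\log$ is to base two. Throughout, $n$ is sufficiently large, $b\ge\log n$ is an integer, and $\Sigma=\{0,1\}^b$.

**Definition 1 (Network).** A network is a set of nodes with distinct identifiers in $[n^4]$ and inputs in $\{0,1\}$, together with digraphs $\mathcal G(1),\mathcal G(2),\dots$ on these nodes. Node $v$ *hears* $u$ at step $k$ if $\mathcal G(k)$ has the edge $u\to v$.

**Definition 2 (Broadcast algorithm).** At each step every node sends one message from $\Sigma$. It then receives the message and the identifier of every node that it hears. The *view* of a node consists of its identifier, its input and everything it has received, step by step. Its next message, and its irrevocable output, are arbitrary functions of its view. A node may keep sending after it outputs.

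A node thus knows its in-neighbors but is not told who hears it. The functions may depend on $n$, $n'$ and $b$.

**Definition 3 (Consensus with termination).** Fix a tolerance $0\le\rho<1/4$. Every node must eventually output a real number. All outputs must lie within $\rho$ of one common number between the smallest and the largest input.

Computing the maximum and approximating the average to within $\rho$ are special cases.

## 3 Finite-time termination in switching topology

**Assumption 1.** Every digraph $\mathcal G(k)$ is strongly connected.

A network that satisfies Assumption 1 is *admissible*. An algorithm is *$n'$-correct* if it solves consensus with termination on every admissible network of at most $n'$ nodes. The value $n'=\infty$ means that no size bound is given. When we specify only finitely many digraphs of a network, the later ones are complete.

**Proposition 1** ([1]). For finite $n'$, there is an $n'$-correct algorithm with one-bit messages in which all nodes output after $n'-1$ steps.

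**Proof.** Each node sends the largest input it has seen. While some node lacks the maximum, Assumption 1 gives it to a new node at every step. ∎

**Lemma 1.** Let $n'\ge n$. Every $n'$-correct algorithm has an admissible $n$-node network with equal inputs in which some node has no output after $\lfloor n/2\rfloor-1$ steps.

**Proof.** Suppose not. On the fixed ring $1\to2\to\dots\to n\to1$, give input $0$ to the first $\lfloor n/2\rfloor$ nodes and input $1$ to the others. For $\lfloor n/2\rfloor-1$ steps, node $\lfloor n/2\rfloor$ has the view it would have if all inputs were $0$. Node $n$ has the view it would have if all inputs were $1$. Their outputs then differ by at least $1-2\rho>2\rho$, a contradiction. ∎

## 4 Lower bound on distributed finite-time termination

Fix an algorithm. Put $m=\lfloor n/7\rfloor$, let $1\le\tau\le m^{1/3}$ be an integer, and put $T=\tau m$. The first $T$ steps are divided into $\tau$ *epochs* of $m$ steps each.

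The construction has three parts.

- A *filter* keeps two regions of the network connected to a node $f$ at every step, yet lets little information pass from them to $f$ (Sections 4.1 and 4.2).
- A small team of *listeners* can hear a new outsider at every step of an interval without changing the messages that it passes on (Section 4.3).
- Two small networks that look alike through the filter are pasted together, so that only one region hears the listeners that met outsiders (Section 4.4).

### 4.1 Absorbing messages without changing the output

Consider a node that hears a fixed sender at the steps in a set $R\subseteq[m]$. Let $\varphi_t(R)\in\Sigma$ be its message at step $t$. This function is *causal*: it depends only on $R\cap[1,t)$.

The next lemma concerns a node that is heard only at a sparse random set $S$ of steps. It shows that the node can be made to hear the sender at many steps of $S$ without changing its messages on $S$. The freedom to do so comes from a set $D$ of decoy steps.

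**Lemma 2.** Let $\varphi$ be causal and $W\subseteq[m]$. Let $\alpha,p\in(0,1]$ satisfy $p|W|\ge120\,b\alpha m$. Using independent choices, put each step of $[m]$ into $S$ with probability $\alpha$, each step of $W$ into $D$ with probability $p$, and each step of $D$ into $R$ with probability $1/2$. Define
$$A=(S\cap W)\setminus D,\qquad \mathcal F=\{R'\subseteq D\cup A:\ \varphi_t(R')=\varphi_t(R)\text{ for all }t\in S\},$$
and $\kappa=\max_{R'\in\mathcal F}|R'\cap A|$. Then $\mathbb E\,\kappa\ge\mathbb E|A|/40$.

**Proof.** First fix $S$ and $D$. For $z\in\Sigma^S$, let $\mathcal F_z$ be the family of subsets of $D\cup A$ that produce $z$ on $S$.

For $R\subseteq D$ and $t\in D\cup A$, consider the members of $\mathcal F_z$ that agree with $R$ before $t$. Let $\pi_t^z(R)$ be the proportion of them that contain $t$, or $1/2$ if there are none. Put $w_t^z(R)=\pi_t^z(R)$ if $t\in R$, and $w_t^z(R)=1-\pi_t^z(R)$ otherwise. Call $t$ *hard* if $\pi^z_t(R)<1/4$, and *easy* otherwise.

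When $z$ is omitted, it is the word $z(R)$ produced by $R$. The chain rule gives
$$\sum_{R\subseteq D}\ \prod_{t\in D}w_t^z(R)=1\quad\text{for every }z,\qquad \prod_{t\in D\cup A}w_t(R)=\frac1{|\mathcal F|}.\tag{1}$$

*Few decoy steps are hard.* For a fair coin at $t\in D$, the conditional mean of $\sqrt{2w_t^z}$ given the earlier coins is $(\sqrt{2\pi_t^z}+\sqrt{2-2\pi_t^z})/2$. This is at most $1$. If $t$ is hard, it is at most $\beta=(\sqrt{1/2}+\sqrt{3/2})/2<2^{-1/20}$.

Let $H^z$ count the hard steps in $D$. It follows that, for each fixed $z$,
$$\mathbb E_R\Big[\beta^{-H^z}\prod_{t\in D}\sqrt{2w_t^z}\Big]\le1.$$
Sum this over the $2^{b|S|}$ words $z$ and keep only the term $z=z(R)$. By (1), that term has $\prod_{t\in D}2w_t\ge2^{|D|}/|\mathcal F|\ge2^{-|A|}$. Jensen's inequality gives
$$\mathbb E_R\,H\le20\big(b|S|+|A|/2\big)\le30\,b|S|.\tag{2}$$

*Few steps of $A$ are hard.* Now let $S$ and $D$ be random as well. For $t\in W$ and $\epsilon\in\{0,1\}$, let $N_t^\epsilon$ count the sets $P$ with these properties:

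- $P$ agrees with $R$ before $t$, and contains $t$ exactly when $\epsilon=1$;
- after $t$, the set $P$ is contained in $D\cup A$;
- $\varphi_s(P)=\varphi_s(R\setminus\{t\})$ for all $s\in S$ with $s>t$.

The event $\mathcal H_t=\{N_t^1<(N_t^0+N_t^1)/4\}$ is independent of the random choices made at $t$. If $t\in(D\cup A)\setminus R$, then $t$ is hard exactly when $\mathcal H_t$ occurs. Indeed, by causality the constraints at steps $s\le t$ hold for every set that agrees with $R$ before $t$.

A step of $W$ belongs to $D\setminus R$ with probability $p/2$. Hence (2) gives
$$\frac p2\sum_{t\in W}\Pr(\mathcal H_t)\le30\,b\alpha m,\qquad\text{so}\qquad\sum_{t\in W}\Pr(\mathcal H_t)\le\frac{|W|}2 .$$
A step of $W$ belongs to $A$ with probability $\alpha(1-p)$. The number $X$ of easy steps in $A$ therefore satisfies
$$\mathbb E\,X\ge\mathbb E|A|/2.\tag{3}$$

*Many easy steps can be absorbed together.* Fix $S$ and $D$ again. For $B\subseteq A$, let $M_B(z)$ count the members of $\mathcal F_z$ whose intersection with $A$ is $B$. Then $\sum_zM_B(z)=2^{|D|}$, and $R$ produces $z$ with probability $2^{-|D|}M_\emptyset(z)$.

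The first identity in (1) gives $\mathbb E_R[M_\emptyset\prod_{t\in D}w_t]\le1$. An easy step of $A$ has $w_t\le3/4$, so the second identity gives $\prod_{t\in D}w_t\ge(4/3)^X/|\mathcal F|$. By Jensen's inequality,
$$\ln(4/3)\,\mathbb E_RX\le\mathbb E_R\ln\big(|\mathcal F|/M_\emptyset\big).$$

On the other hand, $|\mathcal F|\le16^\kappa\sum_{B}16^{-|B|}M_B$, and $\mathbb E_R[M_B/M_\emptyset]\le1$ for every $B$. Jensen's inequality now gives
$$\mathbb E_R\ln\big(|\mathcal F|/M_\emptyset\big)\le\ln(16)\,\mathbb E_R\kappa+|A|\ln(17/16).$$
Average over $S$ and $D$ and use (3):
$$\mathbb E\,\kappa\ \ge\ \frac{\frac12\ln(4/3)-\ln(17/16)}{\ln16}\ \mathbb E|A|\ \ge\ \frac{\mathbb E|A|}{40}.\qquad∎$$

We next apply Lemma 2 to $q$ nodes, called *relays*, during one epoch. Fix their initial views and everything they hear, except for what they hear from one further node, the *gate*. The gate sends the sequence $y\in\Sigma^m$. A *pattern* is the set of steps at which a relay hears the gate. An *assignment* is a map $\sigma$ from $[m]$ to the relays.

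**Lemma 3.** Put $\gamma=120\,bm/q$. There is a list of $160\,m(b+1)$ assignments with the following property. For every $y\in\Sigma^m$ and $W\subseteq[m]$, there are an assignment $\sigma$ in the list, sets $R\subseteq D\subseteq W$ with $|D|\le160\gamma$, and a pattern $R_v$ for each relay $v$, such that:

1. at the steps in $\sigma^{-1}(v)$, relay $v$ sends the same messages under $R_v$ as under $R$;
2. at least $|W|/80$ steps $t\in W$ are *covered*, meaning that $t\in D$ or $t\in R_{\sigma(t)}$.

**Proof.** If $|W|\le\gamma$, take $D=W$, any assignment, and $R_v=R=\emptyset$.

Otherwise choose $\sigma$ uniformly, and draw $D$ and $R$ as in Lemma 2 with $p=\gamma/|W|$. For each relay $v$, that lemma applies with $S=\sigma^{-1}(v)$ and $\alpha=1/q$. Let $R_v$ attain the maximum $\kappa$. The sets $A$ of the relays partition $W\setminus D$, so the expected number of covered steps is at least $|W|/40$.

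Thus at least $|W|/80$ steps are covered with probability at least $1/80$. Also $\Pr(|D|>160\gamma)\le1/160$. So for each pair $(y,W)$, at least a fraction $1/160$ of all assignments is suitable.

A random list of the stated length misses all of these with probability at most $e^{-m(b+1)}$. There are only $2^{m(b+1)}$ pairs, so some list works for all of them. ∎

### 4.2 A filter with two channels

Put $J=\lceil80\ln m\rceil+1$ and $q=\lfloor m/(J\tau)\rfloor\ge1$. The *filter* has at most $5m$ nodes.

- The *feed path* is $e_1\to\dots\to e_m$. Its last node $f=e_m$ is heard by every other node of the network at every step.
- Each of two *channels* has a directed path of $m$ nodes, from its *entrance* to its *gate*.
- For each epoch, each channel also has $J$ *layers* of $q$ relays. Every relay is always heard by the entrance of its channel.

These edges are permanent. The *variable* edges of a channel go from its gate to its relays, from its gate to $e_1$, and from its relays to $e_1$. A relay has variable edges only during its own epoch.

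An *environment* is a set of further nodes. They hear $f$ and no other filter node, and they are heard only by one another and by the entrances. At every step each of them has a path to an entrance. The edges of the environment during an epoch may depend on the messages of $f$ up to the end of that epoch. The proof below shows that these messages are determined in advance.

The *transcript* is the view of $e_1$ after step $T$. It determines the view and the messages of $f$ through step $T$.

**Proposition 2.** There is an absolute constant $C_0\ge1$ with the following property. Put
$$L=C_0\,\tau^2b^2\log^2m .$$
Given the identifiers and inputs of the filter nodes, there is a set $\mathcal Z$ of at most $2^L$ transcripts such that, for every environment, the variable edges can be chosen so that:

1. the transcript belongs to $\mathcal Z$;
2. at every step $k\le T$, each channel provides a path from its entrance to $e_1$.

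The resulting network is admissible.

**Proof.** Suppose an epoch begins after step $k$. On each of the three paths, the messages of the $i$-th node up to step $k+i$ are determined by the views of the path nodes after step $k$. This follows by induction on the step, because a node other than the first hears only its predecessor and $f$.

In particular, the messages of $f$ and of both gates are determined for the whole epoch before its edges are chosen. Those of $f$ depend only on what $e_1$ received in earlier epochs.

Consider one channel, and let $y$ be the sequence that its gate sends in this epoch. The relays of this epoch have so far heard only $f$. Start with $W=[m]$ and process the $J$ layers in turn. For each layer, apply Lemma 3 and insert these edges:

- each relay $v$ hears the gate at the steps in $R_v$;
- $e_1$ hears relay $\sigma(t)$ at each step $t$;
- $e_1$ hears the gate at the steps in $D$.

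Then delete the covered steps from $W$.

At a covered step there is a path from the gate to $e_1$. Since $m(79/80)^J<1$, every step is covered by some layer. This proves (2). Every node then has a path to $f$, which is heard by all nodes, so the network is admissible.

For each layer, record the index of $\sigma$ in its list, the sets $D$ and $R$, and the restriction of $y$ to $D$. The list depends only on the identifiers and inputs of the layer and on the messages of $f$. These messages are determined by the records of earlier epochs.

By Lemma 3(1), $e_1$ receives from the relays what they would send under pattern $R$. That depends on $y$ only through its values on $R\subseteq D$. By induction over the epochs, the records determine the transcript, with no further reference to the environment.

Since $b\ge\log m$ and $\gamma\le240\,bJ\tau$, one record has $O(\gamma b)=O(b^2J\tau)$ bits. There are $2J\tau$ records, with $O(\tau^2b^2\log^2m)$ bits in total. This proves (1). ∎

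### 4.3 Hiding an outsider at every step

From now on assume that
$$260\,\tau bL\le m\log m.\tag{4}$$
This implies $b\le m^{1/3}$ and $L\le m/260$. Give every node the same input, and fix the filter and $\mathcal Z$. Put
$$\lambda=\Big\lfloor\frac{m\log m}{32b}\Big\rfloor,\qquad h=\lfloor\log m\rfloor+1,\qquad r=\Big\lfloor\frac L{\log m}\Big\rfloor+1,\qquad \ell_j=\Big\lceil\frac{8(L+b\lambda2^{1-j})}{\log m}\Big\rceil\quad(j\in[h]).$$
Cut each epoch into $\lceil m/\lambda\rceil$ *intervals* of at most $\lambda$ steps, and let $I$ be the total number of intervals. Using $h\le2\log m$, $r\le2L/\log m$ and (4), we obtain
$$I\le\frac{65\,\tau b}{\log m},\qquad Irh\le m,\qquad \sum_{j=1}^h\ell_j\le h+16L+\frac m2\le m.\tag{5}$$

A *beacon* is a node that hears only $f$. Its messages are determined by its identifier and the transcript. For each position $(j,i)$ with $j\in[h]$ and $i\in[\ell_j]$, reserve a separate pool of $m^3$ identifiers. A *$j$-list* $x=(x_1,\dots,x_{\ell_j})$ selects one beacon from each pool $(j,i)$.

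A *listener of level $j$* is a node $v$ together with a set $S$ of steps in one interval, where $1\le|S|\le\lambda2^{1-j}$. Note that $|S|\le\ell_j$. Split $[\ell_j]$ in a fixed way into $|S|$ blocks, one for each step of $S$, each of size at least $\ell_j/(2|S|)$.

When the listener *uses* a $j$-list $x$, it hears at each step of $S$ the beacons $x_i$ with $i$ in the block of that step. Apart from these it hears only $f$. Given the messages of $f$, write $\psi(x)\in\Sigma^S$ for what the listener sends at the steps of $S$.

**Lemma 4.** There are lists $x^1,\dots,x^h$, with $x^j$ a $j$-list, for which the following holds. For every transcript in $\mathcal Z$ and every listener $(v,S)$ of level $j$, there is a set $B\subseteq S$ with $|B|\ge|S|/2$ such that:

1. $B$ depends only on $v$, $S$, $j$ and the messages of $f$ up to the end of the interval;
2. for any sets $E_1,\dots,E_{\ell_j}$ of at most $m$ identifiers each, there is a $j$-list $x'$ with $\psi(x')=\psi(x^j)$ such that the block of every step of $B$ contains a position $i$ with $x'_i\notin E_i$.

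**Proof.** Choose the lists uniformly at random. Fix a transcript and a listener, and put $s=|S|$. Let $\mathcal X$ be the set of $j$-lists $x'$ with $\psi(x')=\psi(x^j)$.

The map $\psi$ takes at most $2^{bs}$ values. So the probability that $\mathcal X$ has density below $2^{-2L-2bs}$ among all $j$-lists is at most $2^{-2L-bs}$.

For a given interval and size $s$, there are at most $m^s\le2^{bs}$ sets $S$. There are at most $2^L$ transcripts, and at most $n^7$ choices of identifier, level, interval and size. As $n^72^{-L}<1$, we can fix the lists so that every such $\mathcal X$ has density at least $2^{-2L-2bs}$.

For one such $\mathcal X$, choose by a fixed rule a largest set $C\subseteq[\ell_j]$ on which a fraction at least $m^{-2|C|}$ of $\mathcal X$ takes some common value $a$. The empty set qualifies. Only a fraction $m^{-3|C|}$ of all lists take the value $a$ on $C$, so
$$|C|\le\frac{2L+2bs}{\log m}\le\frac{\ell_j}4 .$$
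Hence at most $s/2$ blocks lie entirely in $C$. Let $B$ consist of the steps whose blocks do not. It depends only on $\mathcal X$ and the blocks, which gives (1).

In the block of each step of $B$, select one position outside $C$. Draw $x'$ uniformly from the members of $\mathcal X$ that equal $a$ on $C$. By the maximality of $C$, each selected entry takes any given value with probability less than $m^{-2}$. The probability that some selected entry $x'_i$ lies in $E_i$ is thus at most $\lambda m\cdot m^{-2}<1$. This gives (2). ∎

A *team* for an interval is an ordered group of $h$ nodes. Let $S_1$ be the whole interval. If $S_j$ is nonempty, member $j$ acts as a listener of level $j$ on $S_j$, using $x^j$. Let $B_j$ be its set from Lemma 4, and put $S_{j+1}=S_j\setminus B_j$. If $S_j$ is empty, member $j$ hears only $f$, and $B_j=S_{j+1}=\emptyset$.

Then $|S_j|\le\lambda2^{1-j}$ and $S_{h+1}=\emptyset$. So **the sets $B_j$ partition the interval**. The behavior of a team is determined by its identifiers and the messages of $f$.

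### 4.4 Two networks with the same view

**Proposition 3.** Assume (4). Fix an input value in $\{0,1\}$, to be held by all nodes, and a set of $\lfloor n^4/2\rfloor$ available identifiers. Then there are:

- an admissible network of $n$ nodes with a distinguished node $f$;
- digraphs $\mathcal K(1),\dots,\mathcal K(T)$ on a larger set of at most $74\,Tb/\log m$ nodes, which contains $f$ and distinct nodes $o_1,\dots,o_T$ other than $f$.

They use only the available identifiers and satisfy the following.

1. Node $f$ has the same view through step $T$ in both.
2. In $\mathcal K(k)$, every node is reachable from $o_k$.
3. Node $o_k$ has no outgoing edge in $\mathcal K(k')$ for $k'>k$.

**Proof.** *The small networks.* Give each interval $r$ *slots*. Take a prime $Q\in[m,2m]$, and reserve for each slot $Q$ disjoint candidate teams, indexed by $\mathbb F_Q$. By (5), the pools and the candidates use at most $m^4+2m^2$ identifiers. Together with $n$ further identifiers, they fit in the available set.

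Label the $Ir\le Q$ slots by distinct elements of $\mathbb F_Q$. A polynomial $\omega$ over $\mathbb F_Q$ of degree less than $r$ selects one team in each slot, namely the candidate indexed by the value of $\omega$ there.

The network $\mathcal N(\omega)$ consists of the filter, the beacons of $x^1,\dots,x^h$, and the selected teams. By (5) these are at most $7m$ nodes. Add fixed spare beacons to bring the total to $n$. The environment has these edges:

- team members hear beacons as described in Section 4.3;
- entrance 1 hears member $j$ of each team exactly at the steps of its set $S_j$;
- entrance 2 hears every beacon and every team member at every step.

This environment is allowed by Proposition 2. At the start of an epoch, the messages of $f$ through the end of the epoch are determined. They agree with some transcript in $\mathcal Z$, because the execution so far can be completed under Proposition 2. So Lemma 4 defines the sets $S_j$ for that epoch. Choose the variable edges by Proposition 2.

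There are $Q^r>2^L$ polynomials, so two of them, $\omega\ne\omega'$, give the same transcript $Z$. They agree in at most $r-1$ slots. Hence every interval has a slot in which they select different teams. Choose one such slot, and call the team of $\omega$ in it the *special team* of the interval.

*The outsiders.* Process the intervals from last to first. For each member $j$ of the special team with $S_j\neq\emptyset$, apply Lemma 4(2) with transcript $Z$. Let $E_i$ consist of $x^j_i$ and the entries at position $(j,i)$ of all replacement lists already chosen for later intervals. Then $|E_i|\le I\le m$. The lemma supplies a *replacement list* $x'$ for this member.

Each step $k$ of the interval lies in exactly one $B_j$. Let $o_k$ be an entry $x'_i\notin E_i$ of member $j$'s replacement list, with $i$ in the block of $k$.

*The pasted digraphs.* Take the filter, the beacons of the small networks, the teams of both $\omega$ and $\omega'$, and all beacons that occur in replacement lists. A team selected by both polynomials is taken once. It behaves identically in the two small networks, because they have the same transcript.

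The digraphs $\mathcal K(k)$ have the permanent edges of the filter, with $f$ heard by all nodes, and the following edges.

- Channel 1 has its variable edges from $\mathcal N(\omega)$. Entrance 1 hears the teams of $\omega$ as in $\mathcal N(\omega)$.
- Channel 2 has its variable edges from $\mathcal N(\omega')$. Entrance 2 hears the environment nodes of $\mathcal N(\omega')$.
- Members of special teams use their replacement lists, with their sets $S_j$ unchanged. All other team members hear what they heard in their small network.

We check by induction on the step that channel 1 behaves as in $\mathcal N(\omega)$, channel 2 behaves as in $\mathcal N(\omega')$, and the feed path follows $Z$.

As long as $f$ follows $Z$, all beacons and non-special teams send their prescribed messages. Member $j$ of a special team is not heard by entrance 2, and it is heard by entrance 1 only on $S_j$. There it sends the same messages as before, since $\psi(x')=\psi(x^j)$. Both entrances therefore receive what they received in their respective networks, and so do the other channel nodes.

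The transcript records senders. So each channel delivers to $e_1$ exactly its own part of $Z$, which completes the induction and proves (1).

At step $k\in B_j\subseteq S_j$, member $j$ of the special team hears $o_k$ and is heard by entrance 1. Proposition 2(2) continues this path to $e_1$, then to $f$, and then to every node. This proves (2).

Node $o_k$ belongs to none of the lists $x^j$, and to no replacement list of a later interval. Within its own interval it is heard only at step $k$, because the pools are disjoint. This proves (3), and it also shows that the $o_k$ are distinct.

Finally, by (5) and $n\le8m$, the number of nodes is at most $n+m+Im\le74\,Tb/\log m$. ∎

**Theorem 1.** There is an absolute constant $c>0$ such that the following holds for all sufficiently large $n$, all $b\ge\log n$ and all $n'\ge n$, including $n'=\infty$. For every $n'$-correct deterministic broadcast algorithm, there is an admissible network of $n$ nodes with equal inputs in which some node has no output after
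$$c\ \frac{\log n}{b}\ \min\big\{n',\,(n/\log n)^{4/3}\big\}$$
steps.

**Proof.** Put $c_1=\min\{1/148,\,(260\,C_0)^{-1/3}\}$ and
$$\theta=c_1\,\frac{\log m}{b}\,\min\big\{n',\,(m/\log m)^{4/3}\big\},\qquad\tau=\lfloor\theta/m\rfloor .$$
It suffices to prove the claim with $\theta/2$ steps. If $\tau=0$, then $\theta<m$ and Lemma 1 applies. Otherwise $T=\tau m\ge\theta/2$, and the choice of $c_1$ gives $\tau\le m^{1/3}$, condition (4), and $148\,Tb/\log m\le n'$.

Suppose that all nodes output within $T$ steps in every admissible $n$-node network with equal inputs. Apply Proposition 3 twice, on disjoint sets of identifiers. With input $0$ we obtain $f,\mathcal K,o_k$, and with input $1$ we obtain $f',\mathcal K',o'_k$.

At step $k\le T$, take the union of $\mathcal K(k)$ and $\mathcal K'(k)$, and add edges from every other node to $o_k$ and to $o'_k$. By Proposition 3(2), this digraph is strongly connected. The resulting network is admissible and has at most $n'$ nodes.

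The added edges change the views of $o_k$ and $o_k'$ only after these nodes have sent their messages of step $k$. By Proposition 3(3), their later messages travel only along added edges, into nodes of the same kind. Consequently $f$ and $f'$ keep the views that they have in their small networks.

Thus $f$ outputs at most $\rho$, and $f'$ outputs at least $1-\rho$. These outputs differ by more than $2\rho$, which contradicts $n'$-correctness. ∎

## 5 Consequences and scope

**Corollary 1.** Let $\log n\le b=O(\log n)$ and $n\le n'\le(n/\log n)^{4/3}$. Among $n'$-correct deterministic broadcast algorithms, the optimal worst-case stopping time on admissible $n$-node networks is $\Theta(n')$.

**Proof.** Combine Theorem 1 with Proposition 1. ∎

The next corollary concerns the parameter $n'$ itself. The number $n^4$ of identifiers is always a valid size bound, and improving on it at all takes as long as the bound in Theorem 1.

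**Corollary 2.** Suppose that a deterministic broadcast algorithm makes every node output an upper bound on the number of nodes, on every admissible network. Then, on some admissible $n$-node network, some node either outputs a number at least $n^4$ or has no output after $c\,(\log n/b)(n/\log n)^{4/3}$ steps.

**Proof.** Define $\tau$ as in the proof of Theorem 1, with $n'=\infty$.

If $\tau\ge1$, apply Proposition 3. Add every unused identifier as a node that hears $f$. At step $k$, add edges from every other node to $o_k$. The network is admissible and has $n^4$ nodes. Through step $T$, node $f$ has the same view as in an $n$-node network, so any output it gives by then is at least $n^4$.

If $\tau=0$, use instead the fact that node $n$ has the same view for $n-1$ steps in the directed rings on $[n]$ and on $[n^4]$. ∎

**Remark 1.** In the slow networks of Theorem 1, all nodes agree from the start. The entire delay is spent certifying agreement, so a faster averaging iteration cannot remove it.

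**Remark 2.** The theorem covers the information available to maximum and minimum flooding, together with identifiers and in-neighborhoods. It does not cover nodes that learn their exact out-degree, which is a common way to choose the column-stochastic weights of ratio consensus. The proof also uses one-way links and a topology chosen with knowledge of the algorithm. It makes no claim about undirected networks, or about randomized algorithms run on an independently chosen topology.

## 6 Conclusions

For deterministic broadcast algorithms with logarithmic messages and no out-degree information, a size bound is what allows consensus on switching digraphs to stop quickly. When the bound $n'$ is at most $(n/\log n)^{4/3}$, waiting $n'$ steps is optimal up to a constant factor, even with unique identifiers. When no bound is given, stopping takes polynomially longer than flooding.

We do not know whether the exponent $4/3$ is optimal, or whether the lower bound survives exact knowledge of out-degrees.

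## References

[1] G. Saraswat, V. Khatana, S. Patel and M. V. Salapaka, "Distributed finite-time termination for consensus algorithm in switching topologies," arXiv:1909.00059, 2019.

[2] D. Kempe, A. Dobra and J. Gehrke, "Gossip-based computation of aggregate information," FOCS, 2003.

[3] V. Yadav and M. V. Salapaka, "Distributed protocol for determining when averaging consensus is reached," Allerton Conference, 2007.

[4] F. Kuhn, N. Lynch and R. Oshman, "Distributed computation in dynamic networks," STOC, 2010.

[5] G. A. Di Luna and G. Viglietta, "Computation in anonymous directed dynamic networks: Exact worst-case termination time and network-wise intractability," arXiv:2611.01761, 2026.

[6] N. Castronuovo, A. Dennunzio and L. Margara, "From one bit to logarithmic messages: Efficient computation in anonymous dynamic networks," arXiv:2612.40541.

[7] C. Dutta, G. Pandurangan, R. Rajaraman, Z. Sun and E. Viola, "On the complexity of information spreading in dynamic networks," SODA, 2013.

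[8] B. Haeupler and F. Kuhn, "Lower bounds on information dissemination in dynamic networks," DISC, 2012.

[9] T. Blanc, G. A. Di Luna and G. Viglietta, "Computing in anonymous dynamic networks with one-bit communications," arXiv:2607.08358, 2026.

[10] F. Kuhn, Y. Moses and R. Oshman, "Coordinated consensus in dynamic networks," PODC, 2011.

[11] F. Kuhn and R. Oshman, "The complexity of data aggregation in directed networks," DISC, 2011.

[12] H. Yu, Y. Zhao and I. Jahja, "The cost of unknown diameter in dynamic networks," *Journal of the ACM*, vol. 65, 2018.

[13] I. Newman, "Private vs. common random bits in communication complexity," *Information Processing Letters*, vol. 39, 1991.

[14] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *Journal of the ACM*, vol. 42, 1995.

[15] R. Alweiss, S. Lovett, K. Wu and J. Zhang, "Improved bounds for the sunflower lemma," *Annals of Mathematics*, vol. 194, 2021.
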